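\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hg}{\hat g}
\newcommand{\hh}{\hat h}
\newcommand{\eps}{\varepsilon}
\newcommand{\fn}{\mathrm{F}}
\newcommand{\opn}{\mathrm{op}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\title{Informative Missingness Can Square the Rate\\ of Noisy Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
With $D$ noisy observations per row and column, the entries of a low-rank matrix can be estimated to order $D^{-1/2}$, up to logarithms. We show that an informative missingness pattern can improve this to $D^{-1}$, and we determine the rates in between. We consider an $n\times p$ matrix of fixed rank $K\ge2$ whose entries $g_i^\top h_j$ are observed, with noise, with probability $\pi f(g_i^\top Bh_j)$. The matrix $B$ is invertible, and the link $f$ is nondecreasing and bounded away from $0$ and $1$. The embeddings are random, with bounded, regular supports and Lipschitz densities. We assume that the scores $g_i^\top Bh_j$ of every row and column cover an interval, not containing zero, across which $f$ rises and outside which $f$ is Lipschitz. For all $D=\pi\min(n,p)\gtrsim\log(n+p)$, a polynomial-time estimator that does not know $f$, $B$ or $\pi$ has entrywise error of the order of the solution $\delta$ of
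\[
D\int\{f(t+\delta)-f(t)\}^2\,dt=\log(n+p).
\]
Under Gaussian noise no estimator has a better rate, even if it knows the mechanism. A jump of any fixed size gives the error $\log(n+p)/D$, the square of the usual rate. This rate persists when the mechanism is an unknown Lipschitz function on each side of the jump and has identifiable latent factors of its own.
\end{abstract}

\section{Introduction}\label{sec:intro}

In noisy matrix completion one estimates a low-rank $n\times p$ matrix from noisy observations of some of its entries. Suppose that the rank and the noise level are constant and that entries are observed with probability of order $\pi$. Write
\[
D=\pi(n\wedge p),\qquad \lambda=\log(n+p).
\]
When the sampling is unrelated to the matrix, the optimal mean squared error is $1/D$, up to logarithms \citep{klt,klopp}, and the benchmark for the largest entrywise error is $\sqrt{\lambda/D}$ \citep{ccfmy}.

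In applications the sampling usually does depend on the matrix. Most of the literature regards this as a source of bias. \citet{mwc} reweight by estimated observation probabilities. \citet{bc} prove consistency when the probability is an unknown function of the target entry. \citet{adss} obtain entrywise guarantees for broad classes of patterns, and \citet{azzz} recover the standard rate, up to logarithms, under a nonignorable mechanism. The aim of these methods is to lose nothing relative to uninformative sampling.

\citet{cnxz} take the opposite view: the pattern is a second data set. They give the data matrix and its pattern low-rank models with shared embeddings, and they find empirically that joint estimation predicts better. Their error bound, however, has the standard rate. They argue that no better rate should be expected, since the two sources have comparable effective sample sizes, and they trace this to the logistic link. This leaves open the question behind their work. \emph{How much can the missingness pattern be worth, and what property of the mechanism decides it?}

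We answer this question for the fully shared version of their model, without free intercepts and with a general monotone link $f$. Our results assume a fixed rank $K\ge2$, random embeddings with Lipschitz densities, observation probabilities of a common order, and $D\gtrsim\lambda$. They also need an overlap condition: every row and column must have scores throughout the region where $f$ is irregular, and that region must avoid zero.
\begin{enumerate}
\item The optimal entrywise error is the solution $\delta_*$ of $D\,\omega(\delta_*)=\lambda$, where $\omega(\delta)=\int\{f(t+\delta)-f(t)\}^2dt$. One polynomial-time estimator attains it for all admissible links at once (Theorem~\ref{thm:main}). For Gaussian noise, a matching lower bound holds for each individual mechanism, even if it is known (Theorem~\ref{thm:lower}). There is no logarithmic gap.
\item The rate $\delta_*$ ranges from $\sqrt{\lambda/D}$, for Lipschitz links, to $\lambda/D$, for links with a jump. So in this model the pattern can square the rate and can do no more. A jump of one percent in the observation probability is enough. If a constant fraction of an $n\times n$ matrix is observed, the squared error \emph{summed} over all entries is then $O(\log^2n)$, although there are about $2Kn$ continuous parameters.
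\item The squared rate does not need a correct model for the rest of the mechanism. It holds for unknown Lipschitz mechanisms with a jump across a bilinear cutoff, including mechanisms with identifiable private factors (Theorem~\ref{thm:cutoff}). An example is the logistic mechanism of \citet{cnxz} on a platform that promotes the items whose score passes a threshold.
\end{enumerate}
Proposition~\ref{prop:nogain} shows that the gain can disappear without full sharing or without overlap.

Neither source of data gives the fast rate alone. The values are limited to $\sqrt{\lambda/D}$, and the pattern need not even identify the target (Section~\ref{sec:ident}). The two are strong in different directions. If each row is re-estimated from its pattern and the current column estimates, its error becomes a Radon transform of the column errors. After two such rounds the error need not be smaller, but it is nearly a Lipschitz function of the embedding. An error of this kind is common to a constant fraction of all rows, so the values can measure it with a sample of order $\pi np$. Alternating the two steps halves the error at each stage.

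The alternation is modelled on two-grid methods \citep{hackbusch}, and the smoothing effect of the Radon transform is classical \citep{natterer}. That jumps and cusps give faster rates is well known for finitely many parameters \citep{ih}. Here the number of parameters grows, and the design points for each row are themselves unknown. The closest results that we know of concern latent positions in graphs. \citet{js} and \citet{jls} use sharp boundaries and staged refinement to improve the ordering of vertices in one dimension. For dense planar geometric graphs with a hard cutoff, \citet{ddhm} obtain the error $\sqrt{\log n/n}$ on the unit square. We borrow the rank criterion of \citet{cs}, smoothed estimating equations in the spirit of \citet{horowitz} and \citet{glpv}, neighborhood averaging as in \citet{bcsy}, and the selection rule of \citet{lepski}. We know of no earlier guarantee that beats $D^{-1/2}$ for matrix completion with continuous embeddings and constant noise, without side information.

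Section~\ref{sec:model} gives the model and Section~\ref{sec:est} the estimator. Section~\ref{sec:theory} states the results, and Section~\ref{sec:select} treats the choice of the number of stages. The proofs are in the appendix.

\section{A Joint Low-Rank Model with a General Link}\label{sec:model}

We observe the pattern $Z\in\{0,1\}^{n\times p}$ and those entries $Y_{ij}$ for which $Z_{ij}=1$.

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\fn$, $\|\cdot\|_\opn$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms. Let $N=n\wedge p$, so that $D=\pi N$. A single constant $M\ge2$ bounds all model quantities. The letters $c$ and $C$ denote positive constants that depend only on $M$ and $K$ and may change from line to line.

\subsection{The Model}

For $K\ge2$, embeddings $g_i,h_j\in\R^K$ and a sampling level $\pi\in(0,1]$, let
\begin{equation}\label{eq:model}
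Y_{ij}=g_i^\top h_j+E_{ij},\qquad Z_{ij}\sim\mathrm{Bernoulli}\big(\pi f(s_{ij})\big),\qquad s_{ij}=g_i^\top Bh_j .
\end{equation}
The target is $\Theta=(g_i^\top h_j)$, and we call $s_{ij}$ the \emph{score}. In the terminology of \citet{cnxz}, all four latent dimensions equal $K$, and their coefficient matrices are absorbed into the embeddings and $B$. When $B=I$, the observation probability is a function of the target entry, as in \citet{bc}.

\begin{assumption}[Data generating process]\label{ass:dgp}
The $g_i$ and the $h_j$ are independent samples from laws $P_1$ and $P_2$. Each law has a density that is $M$-Lipschitz on the whole space and vanishes outside the ball of radius $M$. Each gives mass at least $\zeta^M/M$ to every ball of radius $\zeta\le1$ centered in its support. The singular values of $B$ lie in $[1/M,M]$. The $Z_{ij}$ are independent given the embeddings. The $E_{ij}$ are i.i.d., centered, sub-Gaussian with variance proxy $M$, and independent of the embeddings and $Z$.
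\end{assumption}

\begin{assumption}[Overlap]\label{ass:overlap}
There is an interval $\cT=[t_0,t_1]$ such that the following holds for every $t$ within $1/M$ of $\cT$. First, $|t|\ge1/M$. Second, for each $g\in\supp P_1$ and each $h\in\supp P_2$, the variables $g^\top Bh_1$ and $g_1^\top Bh$ have density at least $1/M$ at $t$.
\end{assumption}

\begin{assumption}[Link]\label{ass:link}
The function $f:\R\to[1/M,1-1/M]$ is nondecreasing, satisfies $f(t_1)-f(t_0)\ge1/M$, and is $M$-Lipschitz on $(-\infty,t_0]$ and on $[t_1,\infty)$.
\end{assumption}

No smoothness is required of $f$ on $\cT$, and $f$ may depend on $n$ and $p$. Overlap forces the norms of the embeddings to be bounded below. As an example, let $B=I$ and let both densities be proportional to $(|g|-1)_+(2-|g|)_+$. Then Assumptions~\ref{ass:dgp} and~\ref{ass:overlap} hold for any compact interval $\cT\subset(0,2)$, with $M$ large enough.

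\subsection{The Modulus of the Link}

Define $\omega$ and $\delta_*$ by
\begin{equation}\label{eq:modulus}
\omega(\delta)=\int_\R\{f(t+\delta)-f(t)\}^2\,dt,\qquad D\,\omega(\delta_*)=\lambda .
\end{equation}
By Lemma~\ref{lem:modulus}, $\delta_*$ is unique, and $\lambda/D\le\delta_*\le C\sqrt{\lambda/D}$ when $D\ge C\lambda$. The table gives examples, each Lipschitz apart from the stated feature.
\begin{center}
\begin{tabular}{lll}
\hline
Link & Order of $\omega(\delta)$ & Order of $\delta_*$\\
\hline
Lipschitz, such as logistic & $\delta^2$ & $(\lambda/D)^{1/2}$\\
Cusp $\mathrm{sign}(t-t_*)|t-t_*|^\alpha$, $0<\alpha<1/2$ & $\delta^{1+2\alpha}$ & $(\lambda/D)^{1/(1+2\alpha)}$\\
Ramp of fixed height and width $\varrho\le1$ & $\delta\wedge(\delta^2/\varrho)$ & $\lambda/D+(\varrho\lambda/D)^{1/2}$\\
Jump of fixed height & $\delta$ & $\lambda/D$\\
\hline
\end{tabular}
\end{center}

\subsection{A Cutoff within a General Mechanism}

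In our second model, rows and columns have \emph{types} $x_i=(g_i,\xi_i)$ and $y_j=(h_j,\upsilon_j)$, of dimension at most $K+M$. The private coordinates $\xi_i$ and $\upsilon_j$ affect only the pattern. The values are as in \eqref{eq:model}, and
\begin{equation}\label{eq:cutoff}
Z_{ij}\sim\mathrm{Bernoulli}\big(\pi W(x_i,y_j)\big),\qquad W(x,y)=W_0(x,y)+W_1(x,y)\,1\{g^\top Bh\ge1\}.
\end{equation}

\begin{assumption}[Cutoff]\label{ass:cutoff}
Assumption~\ref{ass:dgp} holds with types in place of embeddings, and Assumption~\ref{ass:overlap} holds for the embeddings with $\cT=\{1\}$. The functions $W_0,W_1$ are $M$-Lipschitz and at least $1/M$, and $W_0+W_1\le1-1/M$. For row types in the support,
\begin{equation}\label{eq:private}
|\xi-\xi'|\le M\big\{|g-g'|+\|W(x,\cdot)-W(x',\cdot)\|_{L^2(P_2)}\big\},
\end{equation}
and likewise for column types.
\end{assumption}

Condition \eqref{eq:private} says that no private coordinate is redundant. The model includes a logistic low-rank probability multiplied by a two-level exposure factor. The logistic part may have row intercepts and private factors, provided they can be recovered from its bounded linear predictor.

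\subsection{The Pattern Alone Need Not Identify the Target}\label{sec:ident}

Let $B=I$ and let $f$ take two values, with the jump at $1$. For a small vector $a$, put $g'=g/(1-a^\top g)$ and $h'=h-a$. Then
\[
g'^\top h'-1=\frac{g^\top h-1}{1-a^\top g}.
\]
This map preserves every observation probability but changes $\Theta$. The values are therefore essential.

\section{Model Estimation}\label{sec:est}

The estimator uses tuning constants $c_*,R,\eta,\zeta,A,\delta_0$ that depend only on $M$ and $K$. It does not use $f$, $B$, $\pi$, $\cT$, $P_1$ or $P_2$.

Split the rows into three groups of nearly equal size, and likewise the columns. The $k$th \emph{run} draws its training units from the $k$th row group and the $k$th column group. It returns $\hg_i^\top\hh_j$ for all $i$ and $j$ outside those groups. Every entry is covered by at least one of the three runs. We describe a single run, which returns zero if any of its operations is undefined.

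A \emph{fresh block} $I\times J$ consists of $m$ training rows and $m$ training columns that have not been drawn before. The initialization selects $K$ reference rows $I_*$ and $K$ reference columns $J_*$. A row or column is \emph{active} if it is a reference or has not yet been drawn. Only active units have their estimates updated. We convert estimated entries $\tilde\Theta_{ij}$ into embeddings by the skeleton formula \citep{gtz}
\begin{equation}\label{eq:skeleton}
\hg_i^\top=\tilde\Theta_{iJ_*}(\tilde\Theta_{I_*J_*})^{-1},\qquad \hh_j=\tilde\Theta_{I_*j}.
\end{equation}

\subsection{Joint Estimation}\label{sec:joint}

A run of depth $T$ has stages $t=0,\dots,T-1$. Stage $t$ has precision $\delta=\delta_t=2^{-t}\delta_0$, block size $m=m_t=\lfloor2^{t-T}N/30\rfloor$ and bandwidth $\ell=A\delta$. Fix a smooth $b:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$, and let $b_k(s)=b(s/\ell-k)$ for $k\in\mathbb Z$. A stage consists of four steps. Each step draws a fresh block $I\times J$, and Step 3 draws one for each of its two rounds.

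\begin{enumerate}
\item \textbf{Score.} For $B'$ in a $\delta$-net of the Frobenius unit sphere, let $r_{ij}(B')$ be the rank of $\hg_i^\top B'\hh_j$ within the block, divided by $m^2$. Ties are broken in a fixed order. Let $\hat B$ maximize $\sum_{I\times J}Z_{ij}r_{ij}(B')$.

\item \textbf{Link.} With $\hat s_{ij}=\hg_i^\top\hat B\hh_j$, let
\[
n_k=\sum_{I\times J}b_k(\hat s_{ij}),\qquad \mu_k=\frac1{n_k}\sum_{I\times J}b_k(\hat s_{ij})Z_{ij}.
\]
Call $k$ \emph{populated} if $n_k\ge c_*\ell m^2$. Set $a_k=(\mu_{k+6}-\mu_{k-6})_+$ if $k$ and $k\pm6$ are populated, and $a_k=0$ otherwise. Put $\psi=\sum_ka_kb_k$ and $\chi=\sum_ka_k\mu_kb_k$, summing over $k$ with $a_k>0$.

\item \textbf{Pattern.} Perform one round with $\eps=\delta$ and then one with $\eps=R\delta$. In a round, put $\hat z_j=\hat B\hh_j$ and define, for each active row,
\[
\Psi_i(\gamma)=\sum_{j\in J}\big\{\psi(\gamma^\top\hat z_j)Z_{ij}-\chi(\gamma^\top\hat z_j)\big\}\hat z_j .
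\]
Replace $\hg_i$ by the minimizer of $|\Psi_i|$ over an $\eta\eps$-net of the ball of radius $(R-1)\eps$ around $\hg_i$. Update the active columns in the same way, using $\hat B^\top\hg_i$ for $i\in I$.

\item \textbf{Values.} For active $i$ and $j$, the \emph{window} consists of the observed $(i',j')\in I\times J$ with $|\hg_{i'}-\hg_i|\le\zeta$ and $|\hh_{j'}-\hh_j|\le\zeta$. Let $\tilde\Theta_{ij}$ be $\hg_i^\top\hh_j$ plus the average of $Y_{i'j'}-\hg_{i'}^\top\hh_{j'}$ over the window. Then apply \eqref{eq:skeleton}.
\end{enumerate}

\subsection{Initialization}\label{sec:init}

Draw a block $I_0\times J_0$ with $m=\lfloor N/30\rfloor$. Following \citet{cz}, let $X$ minimize $\sum_{I_0\times J_0}Z_{ij}(Y_{ij}-X_{ij})^2$ over matrices with $X_{ij}=u_i^\top v_j$ and $|u_i|,|v_j|\le M$, in any dimension. This is a semidefinite program. Let $U\Sigma V^\top$ be the rank-$K$ truncated singular value decomposition of $X/m$, and put $\tilde G=\sqrt mU$ and $\tilde H=\sqrt mV\Sigma$.

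For each row $i\notin I_0$, obtain $\check g_i$ by regressing its observed entries in $J_0$ on the rows of $\tilde H$. Obtain $\check h_j$ for $j\notin J_0$ from $\tilde G$ in the same way. Draw a second block of the same size and choose the references from it greedily, each time taking the $\check g_i$ (or $\check h_j$) farthest from the span of those already chosen. Finally, apply \eqref{eq:skeleton} with $\tilde\Theta_{ij}=\check g_i^\top\check h_j$.

A run draws at most $7N/30$ rows and as many columns, so the training groups suffice. The largest net has $O(\delta^{-K^2})$ points. For fixed $K$ and $M$ and $T\le\log_2N$, the running time is polynomial in $n$ and $p$.

\subsection{Modifications for a Cutoff}\label{sec:modif}

For model \eqref{eq:cutoff} we make three changes, with two more constants $A'$ and $\tau_1$. Fix a smooth odd function $\kappa$, supported in $[-1,1]$ and nonnegative on $[0,1]$, with $\kappa'(0)=1$.
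\begin{enumerate}
\item[(a)] In Step 1, maximize $\sum_{I\times J}Z_{ij}\,\kappa\big((\hg_i^\top B'\hh_j-1)/(A'\delta)\big)$ over a $\delta$-net of the matrices with singular values in $[c_*,1/c_*]$.
\item[(b)] Omit Step 2, and use $\psi(s)=\kappa'((s-1)/\ell)$ and $\chi=0$.
\item[(c)] Let $\hat\pi$ be the mean of $Z$ on $I_0\times J_0$, and let $X'$ be a matrix with entries in $[0,2M]$ closest to $Z_{I_0J_0}/\hat\pi$ in operator norm. Let $V'$ contain its right singular vectors with singular value at least $\tau_1m$. Give row $i\notin I_0$ the feature $\varphi_i=Z_{iJ_0}V'/(\hat\pi\sqrt m)$. In the windows of Step 4, require also that $|\varphi_{i'}-\varphi_i|\le\zeta$. Treat columns likewise.
\end{enumerate}

\section{Theoretical Results}\label{sec:theory}

\subsection{Error Bounds for Joint Estimation}

The embeddings are defined only up to an invertible linear map, and \eqref{eq:skeleton} fixes this map through the references. The main step of the analysis shows that, in these coordinates, a stage reduces the largest error from $\delta$ to $\delta/2$ whenever $m\pi\omega(\delta)\gtrsim\lambda$. Since $f$ is monotone, $\omega(2\delta)\ge2\omega(\delta)$. The early stages can therefore use geometrically smaller blocks, and sample splitting costs only a constant factor.

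\begin{theorem}[Monotone links]\label{thm:main}
Suppose that model \eqref{eq:model} satisfies Assumptions~\ref{ass:dgp}--\ref{ass:link}, with $K\ge2$ and $D\ge C\lambda$. Let the depth be selected as in Section~\ref{sec:select}. Then, with probability at least $1-(n+p)^{-2}$,
\[
\|\hat\Theta-\Theta\|_\infty\le C\delta_* .
\]
\end{theorem}

\begin{theorem}[Cutoffs]\label{thm:cutoff}
Suppose that model \eqref{eq:cutoff} satisfies Assumption~\ref{ass:cutoff}, with $K\ge2$ and $D\ge C\lambda$. Use the estimator of Section~\ref{sec:modif}, with the depth selected as in Section~\ref{sec:select}. Then, with probability at least $1-(n+p)^{-2}$,
\[
\|\hat\Theta-\Theta\|_\infty\le C\,\frac{\log(n+p)}{\pi(n\wedge p)} .
\]
\end{theorem}

The constants do not depend on $f$, $W_0$ or $W_1$, except through $M$. With a jump, the mean squared error is $O(\lambda^2/D^2)$. This is of smaller order than the bound $1/D$ of \citet{cnxz} once $D\gg\lambda^2$. The largest and smallest observation probabilities still have a bounded ratio, which is the regime in which $1/D$ is optimal for uninformative sampling.

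\subsection{Lower Bounds}

\begin{theorem}[Optimality]\label{thm:lower}
Let the noise be standard Gaussian and let $D\ge C\lambda$. Fix any $P_1,P_2,B,\pi,f$ that satisfy the assumptions of Theorem~\ref{thm:main}. Every estimator, even one that depends on these quantities, has $\|\hat\Theta-\Theta\|_\infty\ge c\delta_*$ with probability at least $3/4$. Under the assumptions of Theorem~\ref{thm:cutoff}, the same holds with $\lambda/D$ in place of $\delta_*$.
\end{theorem}

The proof reveals to the estimator all embeddings on the shorter side of the matrix. Thus not knowing them, and not knowing the mechanism, costs only a constant factor. The next result explains our structural assumptions.

\begin{proposition}[When the pattern cannot improve the rate]\label{prop:nogain}
Let $n\ge p$ and $D\ge C\lambda$. Let the noise be standard Gaussian, let the types be generated as in Assumption~\ref{ass:dgp}, and let the observation probabilities be $\pi W(x_i,y_j)$ for any function $W$ with values in $[1/M,1-1/M]$. In each of the following cases, every estimator has $\|\hat\Theta-\Theta\|_\infty\ge c\sqrt{\lambda/D}$ with probability at least $3/4$:
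\begin{enumerate}
\item[(i)] $W$ is unchanged when $g$ is translated in some fixed direction;
\item[(ii)] on some ball of radius $1/M$, the density of $P_1$ is at least $1/M$ and every $W(\cdot,y)$ is $M$-Lipschitz;
\item[(iii)] $x=(g,\xi)$ with $\xi\in\R$, and $W$ depends on $x$ only through the sign of $g^\top Bh+\xi$.
\end{enumerate}
\end{proposition}

Case (i) covers uninformative sampling, and any row factor that affects the values but not the pattern. Case (ii) covers rows whose scores never reach the cutoff. It also covers all Lipschitz mechanisms, which confirms the expectation of \citet{cnxz} for the logistic link. Case (iii) shows that a two-level link with a free threshold for each row does not improve the rate. Row effects in $W_0$ and $W_1$ are harmless, by Theorem~\ref{thm:cutoff}.

\section{Selection of the Depth}\label{sec:select}

The best depth depends on the unknown link. Let $\hat\Theta^{(T)}$ be the output at depth $T$, for $0\le T\le\log_2(N/30)$. The proofs give a constant $C_*$, depending only on $M$ and $K$, such that the error of $\hat\Theta^{(T)}$ is at most $C_*\delta_T$ for all $T$ up to an unknown level. We use the rule of \citet{lepski}:
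\begin{equation}\label{eq:lepski}
\hat T=\max\big\{T:\ \|\hat\Theta^{(T)}-\hat\Theta^{(T')}\|_\infty\le2C_*\delta_{T'}\ \text{ for all }T'\le T\big\},\qquad\hat\Theta=\hat\Theta^{(\hat T)} .
\end{equation}

\section{Discussion}

Under full sharing and overlap, the value of a missingness pattern is set by how abruptly the observation probability changes, as measured by $\omega$. A Lipschitz mechanism cannot change the rate, however strongly it is tied to the values. A small discontinuity squares the rate. Eligibility rules, score thresholds and tiered exposure all create such discontinuities.

Several questions remain open. We treat the rank as fixed and do not track constants, and we have not evaluated the estimator numerically. Our bounds are sharp in the entrywise norm, but we have not determined whether the logarithms can be removed from the mean squared error. The upper bounds do not cover rank one, links that vanish, free intercepts in the values, or cutoffs whose score involves private factors.

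\appendix

\section{Preliminaries}\label{app:prelim}

\paragraph{Constants} The constants $c_*$ and $R$ are fixed first. We then take $\eta$ small, $\zeta$ small, $A$ large, $\delta_0$ small and a sample-size constant $C_0$ large, each depending on the earlier ones. In the lemmas, $c$, $C$ and $O(\cdot)$ do not depend on these last five constants. Any such dependence is displayed, as in $C(\zeta)$. ``With high probability'' means with failure probability at most $(n+p)^{-K^2-20}$. We use fewer than $(n+p)^{K^2+10}$ such events in all, and we take union bounds without comment.

\paragraph{Independence} The \emph{history} consists of the embeddings of the units drawn so far, and the entries whose row and column have both been drawn. The estimate of an undrawn row is a fixed function of the history and of that row's entries in drawn, non-reference columns. The same holds for columns. Given the history, we therefore have two facts.
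\begin{itemize}
\item The pairs $(g_i,\hg_i)$ of undrawn rows are i.i.d.\ with $g_i\sim P_1$. The same holds for undrawn columns, independently of the rows.
\item Given also all embeddings and current estimates, the entries that join an undrawn unit to an active unit are independent and follow the model.
\end{itemize}
Several lemmas place the new estimate of each active unit in a ball determined by its embedding and the history. In the analysis, an estimate that violates such a bound is replaced by the center of the ball. This acts on each unit separately, so it preserves both facts, and it makes the bounds hold surely. The lemmas show that with high probability no replacement occurs, so the modified algorithm agrees with the actual one.

\begin{lemma}\label{lem:modulus}
The function $\omega$ is continuous and superadditive. It satisfies $\omega(\delta)\le\delta$ and $\omega(k\delta)\le k^2\omega(\delta)$ for $k\in\mathbb N$. For $\delta\le1$,
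\[
c\delta^2\le\omega(\delta)\le C\int_{t_0-\delta}^{t_1}\{f(t+\delta)-f(t)\}^2dt .
\]
\end{lemma}

\begin{proof}
Increments of $f$ are nonnegative, which gives superadditivity. By the triangle inequality $\sqrt\omega$ is subadditive. Increments over length $\delta$ are at most $1$ and integrate to at most $\delta$, so $\omega(\delta)\le\delta$, and continuity follows. Over $[t_0-\delta,t_1]$ they integrate to at least $\delta/M$. Since $\cT$ is bounded, the displayed integral is at least $c\delta^2$. Elsewhere the increments are at most $M\delta$, so their squares integrate to at most $M\delta^2$.
\end{proof}

Overlap implies that $|g|\ge c$ and $|h|\ge c$ on the supports. Let $q$ be the density of $z=Bh$. For a function $\phi$ on $\R^K$, define its slice integral by
\[
\cS[\phi](g,t)=\frac1{|g|}\int_{\{z:\,g^\top z=t\}}\phi,\qquad\text{so that}\qquad\int w(g^\top z)\phi(z)\,dz=\int w(t)\,\cS[\phi](g,t)\,dt .
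\]
We shall use an elementary inequality. Suppose $c\le|g|\le C$, $|z|\le C$ and $|g^\top z|\ge c$. For a unit vector $e$, let $e_\perp$ be its component orthogonal to $g$. Since $e^\top z=(e^\top g)(g^\top z)/|g|^2+e_\perp^\top z$,
\begin{equation}\label{eq:transverse}
|e^\top z|+|e_\perp|\ge c .
\end{equation}

\begin{lemma}\label{lem:slice}
(i) If $\phi$ is $L$-Lipschitz and vanishes outside the ball of radius $C$, then $\cS[\phi]$ is bounded by $CL$ and $CL$-Lipschitz in $(g,t)$ on $c\le|g|\le C$.
(ii) For $g\in\supp P_1$ and $t$ within $1/M$ of $\cT$, we have $\cS[qzz^\top](g,t)\succeq cI$.
\end{lemma}

\begin{proof}
The hyperplanes for $(g,t)$ and $(g',t')$ are related by a rigid motion that moves points of the ball by $O(|g-g'|+|t-t'|)$. This gives (i). For (ii), overlap gives a point $z_0$ of the hyperplane with $q(z_0)\ge c$, so $q\ge c$ on a disc of radius $c$ around $z_0$. The integral of $(e^\top z)^2$ over this disc is at least $c\{(e^\top z_0)^2+|e_\perp|^2\}$. Now apply \eqref{eq:transverse}.
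\end{proof}

In particular, the score has a bounded Lipschitz density, both marginally and given either embedding.

\section{The Initialization}\label{app:init}

Let $G_*$ and $H_*$ be the $K\times K$ matrices whose rows are the reference embeddings.

\begin{lemma}\label{lem:init}
If $D\ge C_0\lambda$, then with high probability the singular values of $G_*$ and $H_*$ lie in $[c,C]$, and all active units satisfy $|\hg_i-G_*^{-\top}g_i|\le\delta_0$ and $|\hh_j-G_*h_j|\le\delta_0$.
\end{lemma}

\begin{proof}
Work on $I_0\times J_0$, where $\Theta=GH^\top$, and put $\Delta=X-\Theta$. Grothendieck's inequality states that $|\sum S_{ij}u_i^\top v_j|\le2\max|\sum S_{ij}\sigma_i\sigma_j'|$ for any matrix $S$ and vectors of norm at most one, the maximum being over signs \citep[see][]{ss}. For $S=Z-\E Z$ and for $S=(Z_{ij}E_{ij})$, given the embeddings, Bernstein's inequality and a union bound over $4^m$ sign choices bound this maximum by $C\sqrt{m^3\pi}$. Both $\Delta_{ij}$ and $\Delta_{ij}^2$ are inner products of bounded vectors, the latter by taking tensor squares. By optimality of $X$, $\sum Z_{ij}\Delta_{ij}^2\le2\sum Z_{ij}E_{ij}\Delta_{ij}$. Hence $(\pi/M)\|\Delta\|_\fn^2\le C\sqrt{m^3\pi}$, and
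\[
\|\Delta\|_\fn\le Cm\epsilon,\qquad\epsilon=(\lambda/D)^{1/4}.
\]

The densities are bounded, so $G^\top G/m$ and $H^\top H/m$ are at least $cI$ with high probability. Thus $\Sigma\succeq cI$. Since $\tilde H=X^\top U/\sqrt m$ and $\tilde G=XV\Sigma^{-1}/\sqrt m$, both have bounded rows. Put $L=G^\top U/\sqrt m$ and $L'=H^\top V\Sigma^{-1}/\sqrt m$. These are bounded, and
\[
\|\tilde H-HL\|_\fn+\|\tilde G-GL'\|_\fn\le C\sqrt m\,\epsilon,\qquad L^\top L'=U^\top\Theta V\Sigma^{-1}/m=I+O(\epsilon).
\]
So $L$ and $L'$ have bounded inverses, and $L'L^\top=I+O(\epsilon)$.

Write $\tilde h_j=L^\top h_j+e_j$, where $|e_j|\le C$ and $\sum_j|e_j|\le Cm\epsilon$. For $i\notin I_0$,
\[
Y_{ij}=(L^{-1}g_i)^\top\tilde h_j+\{E_{ij}-(L^{-1}g_i)^\top e_j\}.
\]
By Bernstein's inequality, the Gram matrix of the regression is at least $cm\pi I$, and the sum of $Z_{ij}\tilde h_j$ times the term in braces is $O(m\pi\epsilon+\sqrt{m\pi\lambda})$. Hence $\check g_i=L^{-1}g_i+O(\epsilon)$. Similarly $\check h_j=L'^{-1}h_j+O(\epsilon)$, and so $\check g_i^\top\check h_j=\Theta_{ij}+O(\epsilon)$.

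The empirical second moments of the $\check g_i$ and the $\check h_j$ in the second block are at least $cI$. Each greedy choice is therefore at distance at least $c$ from the previous span. This bounds the determinants, and hence the singular values, of $G_*$ and $H_*$. With exact entries, \eqref{eq:skeleton} returns $G_*^{-\top}g_i$ and $G_*h_j$. It is $C$-Lipschitz near the exact entries, so its error is $O(\epsilon)\le\delta_0$.
\end{proof}

From now on we condition on the history and rename $G_*^{-\top}g_i$, $G_*h_j$ and $G_*BG_*^{-1}$ as $g_i$, $h_j$ and $B$. In model \eqref{eq:model} we also rescale $B$, $\cT$ and the argument of $f$ so that $\|B\|_\fn=1$. The assumptions continue to hold with a larger $M$ that depends only on the original $M$ and $K$. By Lemma~\ref{lem:modulus}, $\omega$ changes by at most a constant factor. We set $c_*=1/(2M)$ for this new $M$. In these coordinates, \eqref{eq:skeleton} turns a small entrywise error $\epsilon$ into embedding errors of at most $C\epsilon$.

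\section{Analysis of One Stage}\label{app:stage}

Throughout this section, all active estimates are within $\delta\le\delta_0$ of the truth at the start of the stage, and
\begin{equation}\label{eq:size}
m\pi\,\omega(\delta)\ge C_0\lambda .
\end{equation}
Since $\omega(\delta)\le\delta$, it follows that $m\delta\ge m\pi\delta\ge C_0\lambda$ and $m^2\pi\delta^2\ge C_0\lambda$.

A block is the union of $m$ cyclic diagonals, and the pairs $(g_i,h_j)$ along one diagonal are i.i.d. By Chernoff's inequality, for $\beta\ge c\delta$, a fixed set of pairs of probability at least $\beta$ contains at least $\beta m^2/2$ entries of the block with high probability. A set of probability at most $\beta$ contains at most $2\beta m^2$. Using a grid of mesh $\delta$, we obtain
\begin{equation}\label{eq:count}
\text{every interval of length $u\ge\delta$ contains at most $Cum^2$ scores of the block.}
\end{equation}

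\subsection{The Score}

\begin{lemma}\label{lem:score}
With high probability, $\|\hat B-B\|_\fn\le C\delta$.
\end{lemma}

\begin{proof}
Index the entries of the block by $e$, and let $r_e^*$ be the normalized rank of $s_e$. For $B'$ in the net, put $\epsilon=\|B'-B\|_\fn\vee\delta$. The fitted scores $\hg_i^\top B'\hh_j$ are within $C\epsilon$ of the true ones, so $|r_e(B')-r_e^*|\le C\epsilon$ by \eqref{eq:count}. Bernstein's inequality gives
\begin{equation}\label{eq:ranknoise}
\Big|\frac1{\pi m^2}\sum_e\{Z_e-\pi f(s_e)\}\{r_e(B')-r^*_e\}\Big|\le C\epsilon\sqrt{\frac\lambda{\pi m^2}}\le\epsilon\delta .
\end{equation}
Call two entries \emph{discordant} if the two rankings order them differently. Since $f$ is monotone,
\[
F(B'):=\frac1{m^2}\sum_ef(s_e)\{r_e^*-r_e(B')\}=\frac1{m^4}\sum_{\{e,e'\}\text{ discordant}}|f(s_e)-f(s_{e'})| .
\]
Each summand lies between the masses that the Stieltjes measure $df$ gives to the open and to the closed interval between the two scores. Discordant scores differ by at most $C\epsilon$. By \eqref{eq:count}, at most $C\epsilon^2m^4$ of these intervals contain a given point, so $F(B')\le C\epsilon^2$.

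We claim that $F(B')\ge c\epsilon^2$ when $\epsilon/\delta$ exceeds a constant. As $df(\cT)\ge1/M$, it suffices to find, for each $t$ in a $\delta$-grid of $\cT$, two sets $\mathcal U,\mathcal V$ of pairs $(g,h)$ with three properties. Each has probability at least $c\epsilon$. Scores exceed $t+\delta$ on $\mathcal U$ and are below $t-\delta$ on $\mathcal V$. Fitted scores are larger on $\mathcal V$ than on $\mathcal U$.

If $\|B'+B\|_\fn$ is below a small constant $c_1$, take the sets on which $s-t$ lies in $(\frac1{2M},\frac1M)$ and in $(-\frac1M,-\frac1{2M})$. Otherwise put $\Delta=(B'-B)/\epsilon$. This unit matrix has a component orthogonal to $B$ of norm $\|B'+B\|_\fn/2\ge c_1/2$. By overlap there is a pair $(g_0,h_0)$ with score $t$ such that both densities are at least $c$ on the open $c_2$-neighborhoods of $g_0$ and $h_0$.

On the part of the surface $\{g^\top Bh=t\}$ in these neighborhoods, $g^\top\Delta h$ is not constant. For suppose it equals $\beta$. Then $g^\top(\Delta-\beta B/t)h=0$ there. A relatively open subset of a hyperplane that misses the origin spans $\R^K$. Hence $(\Delta-\beta B/t)^\top g=0$ for all $g$ near $g_0$, so $\Delta$ is a multiple of $B$, a contradiction. The oscillation of $g^\top\Delta h$ on this part of the surface is lower semicontinuous in $(B,\Delta,t,g_0,h_0)$, and these range over a compact set. So the oscillation is at least $c$, and the surface contains points $v_-,v_+$ in these neighborhoods at which the values of $g^\top\Delta h$ differ by at least $c$, the larger being at $v_+$.

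Take small constants $c_4\ll c_3$. Let $\mathcal U$ consist of the pairs within $c_3$ of $v_-$ with $s-t\in(c_4\epsilon,2c_4\epsilon)$. Let $\mathcal V$ consist of the pairs within $c_3$ of $v_+$ with $t-s\in(c_4\epsilon,2c_4\epsilon)$. Both have probability at least $c\epsilon$. Since $g^\top B'h=s+\epsilon g^\top\Delta h$, its values on $\mathcal V$ exceed those on $\mathcal U$ by at least $c\epsilon$. Using estimated embeddings changes them by only $O(\delta)$. This proves the claim.

Now compare $\hat B$ with a net point within $\delta$ of $B$. By \eqref{eq:ranknoise}, the value of $\epsilon$ for $\hat B$ satisfies either $\epsilon\le C\delta$ or $c\epsilon^2\le C\delta^2+\epsilon\delta$. In both cases $\epsilon\le C\delta$.
\end{proof}

\subsection{The Link}

For the analysis we divide $a_k$ and $\mu_k$ by $\pi$, and we redefine $\psi$ and $\chi$ accordingly. Put
\[
\Omega=\frac{\omega(\ell)}\ell,\qquad \bar f_k=\frac{\int b_kf}{\int b_k},\qquad \nu_k=\int b_k\,df,\qquad o_k=f((k+3)\ell)-f((k-3)\ell).
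\]
Let $\mathcal K$ be the set of $k$ for which $k\ell$ is within $3\ell$ of $\cT$.

\begin{lemma}\label{lem:link}
We have $\sum_ko_k^2\le C\Omega$. With high probability, $a_k$ and $\mu_k$ are at most $C$ for populated $k$, and
\[
\sum_ka_k^2\le C\Omega,\qquad\sum_{k\in\mathcal K}a_k\nu_k\ge c\Omega,\qquad\sum_ka_k|\mu_k-\bar f_k|\le\frac{C\Omega}A .
\]
\end{lemma}

\begin{proof}
Let $o_k'=f((k+9)\ell)-f((k-9)\ell)$. Then
\[
f((k+1)\ell)-f((k-1)\ell)\le\nu_k\le o_k\le o_k' .
\]
Comparing sums with integrals gives $\ell\sum o_k'^2\le\omega(19\ell)$ and $\ell\sum_{\mathcal K}\nu_k^2\ge\int_{t_0-\ell}^{t_1}\{f(t+\ell)-f(t)\}^2dt$. By Lemma~\ref{lem:modulus},
\begin{equation}\label{eq:sums}
\sum_ko_k'^2\le C\Omega,\qquad\sum_{k\in\mathcal K}\nu_k^2\ge c\Omega .
\end{equation}
By Lemma~\ref{lem:score}, $|\hat s_e-s_e|\le C\delta\le\ell/2$. By overlap, every $k$ with $k\ell$ within $9\ell$ of $\cT$ is populated.

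For populated $k$, let $\mu_k^0=n_k^{-1}\sum_eb_k(\hat s_e)f(s_e)$. It lies between $f((k-3)\ell)$ and $f((k+3)\ell)$. Bernstein's inequality gives $|\mu_k-\mu_k^0|\le\sigma$, where $\sigma=C\sqrt{\lambda/(\pi\ell m^2)}\le1$. Hence, if $k$ and $k\pm6$ are populated,
\begin{equation}\label{eq:ak}
o_k-2\sigma\le a_k\le o_k'+2\sigma .
\end{equation}
There are at most $C/\ell$ populated indices. By \eqref{eq:size}, the sum of $\sigma^2$ over them is at most
\begin{equation}\label{eq:sigma}
\frac{C\lambda}{\pi\ell^2m^2}\le\frac{C\omega(\delta)}{C_0\,\ell\cdot m\ell}\le\frac\Omega{A^2}.
\end{equation}

Next, $n_k(\mu_k^0-\bar f_k)=\sum_eb_k(\hat s_e)\{f(s_e)-\bar f_k\}$. By \eqref{eq:count}, replacing $\hat s_e$ by $s_e$ changes this sum by $O(o_k\delta m^2)$. The new summands have mean $O(o_k\ell^2)$, because $\int b_k(f-\bar f_k)=0$ and the score has a Lipschitz density. By Bernstein's inequality on each diagonal, their sum is within $Co_km\sqrt{m\ell\lambda}$ of its mean. Therefore
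\[
|\mu_k-\bar f_k|\le Co_k\Big(\frac1A+\ell+\sqrt{\frac\lambda{m\ell}}\Big)+\sigma\le\frac{Co_k}A+\sigma .
\]
The three bounds follow from this, \eqref{eq:sums}--\eqref{eq:sigma} and the Cauchy--Schwarz inequality.
\end{proof}

Define the signed weight
\[
w=\sum_kw_k,\qquad w_k(t)=-\Omega^{-1}a_k\,b_k'(t)\{f(t)-\mu_k\}.
\]
Integration by parts gives $\int w_k=a_k\nu_k/\Omega\ge0$. Also $\int|w_k|\le Ca_k(o_k+|\mu_k-\bar f_k|)/\Omega$. By Lemma~\ref{lem:link},
\begin{equation}\label{eq:w}
\sum_k\int|w_k|\le C,\qquad\int_{-\tau}^\tau|w|\le C\Big(\sqrt\tau+\frac1A\Big)\quad\text{for }\ell\le\tau\le\frac1{4M}.
\end{equation}
For the second bound, note that $f$ is Lipschitz on $(-2/M,2/M)$. The $O(\tau/\ell)$ relevant indices thus have $o_k\le C\ell$, so their $o_k^2$ sum to at most $C\tau\ell\le C\tau\Omega$.

\subsection{The Pattern Rounds}

For $g\in\supp P_1$, let $\Gamma(g)=\E[w(g^\top z)zz^\top]$, where $z=Bh$ and $h\sim P_2$. By Lemmas~\ref{lem:slice} and~\ref{lem:link}, $\Gamma$ is bounded and $C$-Lipschitz, and
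\begin{equation}\label{eq:Gamma}
\Gamma(g)=\Omega^{-1}\sum_ka_k\nu_k\,\cS[qzz^\top](g,k\ell)+O(\ell)\succeq cI .
\end{equation}
For a bounded vector field $v$, define the weighted Radon transform
\[
(\cR v)(g)=-\Gamma(g)^{-1}\,\E\big[w(g^\top z)\,z\,g^\top Bv(h)\big].
\]
Define $\Gamma'$ and $\cR'$ in the same way, with rows and columns exchanged. By \eqref{eq:w}, both operators have norm at most $C$ for the supremum norm.

\begin{lemma}\label{lem:round}
Suppose that a round starts with all errors at most $\eps\in\{\delta,R\delta\}$. Let $\bar v(h)=\E[\hh-h\mid h]$ for an undrawn column, given the history. With high probability, the new estimate of every active row has error at most $R\eps$ and satisfies
\[
\hg_i=g_i+u_0(g_i)+(\cR\bar v)(g_i)+O(\eta\eps).
\]
Here $u_0$ is determined by the history, bounded by $C\delta$ and $C\delta$-Lipschitz. The same holds for columns.
\end{lemma}

\begin{proof}
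In this proof $C$ does not depend on $R$. Condition on the history, on $g=g_i$ and on its current estimate. A candidate $\gamma=g+u$ has $|u|\le R\eps$, which gives the first claim. For a column in $J$, write $\hat z=z+e$, where
\begin{equation}\label{eq:e}
e=B(\hh-h)+(\hat B-B)h+O(\delta\eps),\qquad|e|\le C\eps .
\end{equation}
Put $t=g^\top z$ and $t'=\gamma^\top\hat z=t+u^\top z+g^\top e+u^\top e$. Then $|t'-t|\le CR\eps\le\ell$. Up to a positive factor, $\Psi_i(\gamma)$ equals the average $\bar\Psi(u)$ of $m$ independent copies of
\[
\Omega^{-1}\{\psi(t')Z/\pi-\chi(t')\}\hat z .
\]

\emph{Fluctuation.} These terms are bounded by $C/(\pi\Omega)$. We have $|\chi|\le C\psi$ and $\E\psi(t')^2\le C\ell\sum a_k^2\le C\ell\Omega$, so their second moment is at most $C\ell/(\pi\Omega)$. By Bernstein's inequality and \eqref{eq:size}, at every net point,
\[
|\bar\Psi(u)-\E\bar\Psi(u)|\le C\ell\Big(\sqrt{\frac\lambda{m\pi\omega(\ell)}}+\frac\lambda{m\pi\omega(\ell)}\Big)\le\frac{CA\delta}{\sqrt{C_0}}\le\eta\eps .
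\]

\emph{Mean.} We have $\E\bar\Psi(u)=\E[\Phi(t',t)\hat z]$, where
\[
\Phi(t',t)=\Omega^{-1}\sum_ka_kb_k(t')\{f(t)-\mu_k\}.
\]
This function is smooth in $t'$, however rough $f$ is, and $\partial_{t'}\Phi(t,t)=-w(t)$. For $|t'-t|\le\ell$ and $r=0,1,2$, we have $|\partial_{t'}^r\Phi(t',t)|\le C\ell^{-r}\mathcal E(t)$, where
\[
\mathcal E(t)=\Omega^{-1}\sum_ka_k\big(o_k+|\mu_k-\bar f_k|\big)1\{|t-k\ell|\le3\ell\},\qquad\int\mathcal E\le C\ell .
\]
Since $t$ has a bounded density, Taylor's formula in $t'$ gives
\[
\E\bar\Psi(u)=\E[\Phi(t,t)z]-\Gamma(g)u-\E[w(t)\,z\,g^\top e]+O\Big(\frac{R^2\eps^2}\ell+\ell\eps\Big).
\]
The remainder is $O(R^3/A+\ell)\,\eps\le\eta\eps$.

In the first term, write $f-\mu_k=(f-\bar f_k)+(\bar f_k-\mu_k)$. Because $\int b_k(f-\bar f_k)=0$ and $\cS[qz]$ is Lipschitz, the first part contributes $O(\ell^2)\le\eta\eps$. The second part contributes $\int\tilde w(t)\,\cS[qz](g,t)\,dt$, where $\tilde w=\Omega^{-1}\sum_ka_k(\bar f_k-\mu_k)b_k$. By Lemma~\ref{lem:link}, $\int|\tilde w|\le C\ell/A=C\delta$. Define
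\[
u_0(g)=\Gamma(g)^{-1}\int\tilde w(t)\,\cS[qz](g,t)\,dt-B^{-\top}(\hat B-B)^\top g .
\]
This function is bounded by $C\delta$ and is $C\delta$-Lipschitz. Put $u_*=u_0(g)+(\cR\bar v)(g)$. Substituting \eqref{eq:e}, we find that at every net point
\[
\bar\Psi(u)=-\Gamma(g)(u-u_*)+O(\eta\eps).
\]

\emph{Conclusion.} We have $|u_*|\le C_1\eps$ for a constant $C_1$ that does not depend on $R$. Set $R=C_1+2$. Then $g+u_*$ lies in the search ball, so $|\bar\Psi|=O(\eta\eps)$ at some net point. By \eqref{eq:Gamma}, the minimizer has $|u-u_*|=O(\eta\eps)$.
\end{proof}

From here on $R$ is absorbed into $C$. The next lemma shows that two transforms smooth any bounded error.

\begin{lemma}\label{lem:smooth}
There is a constant $\Lambda=\Lambda(\eta)\ge1$ such that, for every measurable $u$ with $|u|\le1$, the function $\cR\cR'u$ is uniformly within $C\eta$ of a $\Lambda$-Lipschitz function on $\supp P_1$. The same holds for $\cR'\cR$.
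\end{lemma}

\begin{proof}
By the definitions,
\[
\cR\cR'u(g)=\iint w(g^\top z)\,w(g'^\top z)\,\phi(g,g',z)\,u(g')\,dz\,dg' .
\]
The matrix $\phi$ is a product of the two densities, $\Gamma(g)^{-1}$, $\Gamma'(B^{-1}z)^{-1}$ and polynomial factors. After extending the two inverses from the supports as bounded Lipschitz functions, $\phi$ is bounded and $C$-Lipschitz for $|g|\le M$. It vanishes unless $|z|$ and $|g'|$ lie in $[c,C]$.

Let $\tau=\eta^2$, and let $a(g,g')$ be the area of the parallelogram spanned by $g$ and $g'$. Split the integral with a Lipschitz cutoff $\vartheta(g,g')\in[0,1]$ that is $0$ for $a\le\tau^2$ and $1$ for $a\ge2\tau^2$.

Consider the part with $1-\vartheta$. Here $g'$ lies in a tube of radius $C\tau^2$ around the line through $g$. Since $K\ge2$, the cross-section of the tube has measure at most $C\tau^2$. Fix $z$ with $|g^\top z|\ge\tau$. Integrating first along the axis shows that the integral of $|w(g'^\top z)|$ over the tube is at most $C\tau^2/\tau$. For $z$ with $|g^\top z|<\tau$, we bound the integral over $g'$ by $C$ and use the second bound in \eqref{eq:w} for the integral over $z$. This part is therefore at most $C(\tau+\sqrt\tau+1/A)\le C\eta$.

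In the part with $\vartheta$, slice the integral over $z$ along both linear forms. It becomes
\[
\iiint w(t)w(t')\,\vartheta(g,g')\,k(g,g',t,t')\,u(g')\,dt\,dt'\,dg',\qquad k=\frac1{a(g,g')}\int_{\{g^\top z=t,\ g'^\top z=t'\}}\phi .
\]
For $K=2$ the last integral is evaluation at a point. Where $a\ge\tau^2$, a change of size $\epsilon$ in $g$ moves the relevant bounded part of this affine subspace by at most $C(\tau)\epsilon$. Hence $\vartheta k$ is $C(\tau)$-Lipschitz in $g$, uniformly in the other variables. Since $\int|w|\le C$, this part is $C(\tau)$-Lipschitz.
\end{proof}

Now apply Lemma~\ref{lem:round} to both rounds. Let $\bar u$ be the conditional mean error of the rows at the start of the stage, so that $|\bar u|\le\delta$. After the first round, the column errors are $v_0+\cR'\bar u+O(\eta\delta)$, where $v_0$ is the analogue of $u_0$. After the second round, the row errors are therefore
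\[
u_0+\cR v_0+\cR\cR'\bar u+O(\eta\delta).
\]
The function $\cR v_0$ is $C\delta$-Lipschitz by Lemma~\ref{lem:slice}, and Lemma~\ref{lem:smooth} applies to the third term. By symmetry, at the end of Step 3 all active units satisfy
\begin{equation}\label{eq:lipschitz}
\hg_i=g_i+u(g_i)+O(\eta\delta),\qquad\hh_j=h_j+v(h_j)+O(\eta\delta),
\end{equation}
where $u$ and $v$ are bounded by $C\delta$ and are $C\Lambda\delta$-Lipschitz.

\subsection{The Correction by the Values}

\begin{lemma}\label{lem:values}
With high probability, all active estimates are within $\delta/2$ of the truth after Step 4.
\end{lemma}

\begin{proof}
Take $\zeta=\eta/\Lambda$. By \eqref{eq:lipschitz},
\[
\Theta_{ij}-\hg_i^\top\hh_j=-u(g_i)^\top h_j-g_i^\top v(h_j)+O(\eta\delta),
\]
both for active pairs and for pairs in the block. In the window of $(i,j)$, the true embeddings are within $2\zeta$ of $g_i$ and $h_j$. So this residual differs from its value at $(i,j)$ by $O(\Lambda\zeta\delta+\eta\delta)=O(\eta\delta)$ throughout the window.

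The window contains every observed pair whose true embeddings are within $\zeta/2$ of $g_i$ and $h_j$. By Assumption~\ref{ass:dgp} and Chernoff's inequality, it has at least $c(\zeta)\pi m^2$ entries. The noise on the block is independent of the window, so its average is at most $C(\zeta)\sqrt{\lambda/(\pi m^2)}\le\eta\delta$. Thus $\tilde\Theta_{ij}=\Theta_{ij}+O(\eta\delta)$. Formula \eqref{eq:skeleton} gives errors of at most $C\eta\delta$, and we choose $\eta$ so that $C\eta\le1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $T_*$ be the largest $T$ with $D\,\omega(\delta_T)\ge C_2\lambda$, where $C_2$ is a large multiple of $C_0$. It exists when $D/\lambda$ is large enough, because $\omega(\delta_0)\ge c\delta_0^2$. Since $\omega(\delta)\le\delta$, we have $T_*\le\log_2(N/30)$.

Let $T\le T_*$. By superadditivity, $\omega(\delta_t)\ge2^{T-t}\omega(\delta_T)$, so
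\[
m_t\pi\,\omega(\delta_t)\ge D\,\omega(\delta_T)/60\ge C_2\lambda/60 .
\]
Thus \eqref{eq:size} holds at every stage, also after the change of coordinates. By Lemmas~\ref{lem:init} and~\ref{lem:values} and induction, each run ends with embedding errors of at most $\delta_T$. With probability at least $1-(n+p)^{-2}$, therefore,
\[
\|\hat\Theta^{(T)}-\Theta\|_\infty\le C_*\delta_T\qquad\text{for all }T\le T_* .
\]
On this event $T_*$ satisfies the condition in \eqref{eq:lepski}. So $\hat T\ge T_*$ and $\|\hat\Theta-\Theta\|_\infty\le3C_*\delta_{T_*}$. Finally,
\[
\omega(\delta_{T_*}/2)<C_2\,\omega(\delta_*)\le\omega(\lceil C_2\rceil\delta_*),
\]
so $\delta_{T_*}\le2\lceil C_2\rceil\delta_*$. All the constants depend only on $M$ and $K$.\qed

\section{Proof of Theorem~\ref{thm:cutoff}}

We follow the same argument with types in place of embeddings and with $\omega(\delta)$ replaced by $\delta$. The constant $A'$ is fixed before $R$, and $\tau_1$ is fixed after $\zeta$. The only property of the mechanism used in Lemma~\ref{lem:init} is that the observation probabilities lie in $[\pi/M,\pi]$, so that lemma still holds. We change coordinates as before but do not normalize $B$. It remains to check the three modified steps.

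\paragraph{The score} Put $\ell'=A'\delta$ and divide the criterion by $\pi m^2\ell'$. By Bernstein's inequality on each diagonal, it is within $C\sqrt{\lambda/(m\pi\ell')}\le1/A'$ of its mean. Replacing estimated by true embeddings changes the mean by $O(1/A')$. So the criterion is within $C/A'$ of
\[
F(B')=\frac1{\ell'}\,\E\Big[W(x,y)\,\kappa\Big(\frac{g^\top B'h-1}{\ell'}\Big)\Big].
\]
At $B'=B$, the part $W_0$ contributes $O(\ell')$ because $\kappa$ is odd, and the part $W_1$ contributes at least $c$ by overlap. At the net point nearest to $B$, the value of $F$ differs from $F(B)$ by $O(1/A')$. For large $A'$ it follows that $F(\hat B)\ge c$.

Let $\epsilon=\|B'-B\|_\fn$. Fix $x$ and $\upsilon$, and reflect $h$ in the hyperplane $\{g^\top B'h=1\}$. This changes the sign of the factor $\kappa$ and moves the relevant points by $O(\ell')$. It changes the product of $W$ and the density by $O(\ell')$, unless $|g^\top Bh-1|\le C\ell'$. The exceptional points lie in the set
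\[
\big\{h:\ |h|\le C,\ \ |g^\top B'h-1|\le\ell',\ \ |g^\top(B'-B)h|\le C\ell'\big\}.
\]
Put $\beta=\ell'/|(B'-B)^\top g|$. If $\beta$ is small and the set is not empty, \eqref{eq:transverse} shows that the two slabs meet at an angle of at least $c$. In all cases, then, the set has volume at most $C\ell'(1\wedge\beta)$. Since $g$ has a bounded density, $\beta\le\sqrt{\ell'/\epsilon}$ except with probability $C\sqrt{\ell'/\epsilon}$. Therefore $|F(B')|\le C(\ell'+\sqrt{\ell'/\epsilon})$, and $\|\hat B-B\|_\fn\le C\delta$.

\paragraph{The pattern rounds} Repeat the proof of Lemma~\ref{lem:round} with $\Omega=1$, $\Phi=\psi(t')W(x,y)$ and $\mathcal E(t)=1\{|t-1|\le2\ell\}$. The summands are bounded by $C/\pi$ and have second moment at most $C\ell/\pi$. So the fluctuation and the Taylor remainder obey the same bounds as before. The function $\psi$ integrates to zero on each side of $1$, which gives $\E[\psi(t)Wz]=O(\ell^2)$. The weight $w(t)$ is replaced by
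\[
w^0(t)W_0(x,y)+w^1(t)W_1(x,y),\qquad w^0=-\psi',\quad w^1=-\psi'\,1_{[1,\infty)} .
\]
Both $w^0$ and $w^1$ have $L^1$ norm at most $C$ and are supported within $\ell$ of $1$. Moreover $\int w^0=0$ and $\int w^1=\kappa'(0)=1$. Since $W_1\ge1/M$, Lemma~\ref{lem:slice} shows that $\Gamma(x)\succeq cI$ and that $\Gamma$ is $C$-Lipschitz in the type $x$. Lemma~\ref{lem:round} thus holds with $u_0=-B^{-\top}(\hat B-B)^\top g$, with $\bar v(y)=\E[\hh-h\mid y]$, and with $\cR$ acting on functions of the type.

The composition $\cR\cR'$ is a sum of four integrals of the form treated in Lemma~\ref{lem:smooth}. The Lipschitz factors $W_0,W_1$ are absorbed into $\phi$, and there are further integrations over the bounded private coordinates. The proof of that lemma applies for each value of these coordinates, and $\phi$ is Lipschitz in $\xi$. Hence \eqref{eq:lipschitz} holds with $u$ and $v$ Lipschitz functions of the types.

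\paragraph{The windows} Let $\rho(x,x')=\|W(x,\cdot)-W(x',\cdot)\|_{L^2(P_2)}$. The score has a bounded density, so $\rho(x,x')^2\le C|x-x'|$. With high probability $\beta_0:=\pi/\hat\pi\in[1,2M]$. Let $\mathbf w_i$ be the row vector $(\beta_0W(x_i,y_j))_{j\in J_0}$, and let $\mathbf W$ have the rows $\mathbf w_i$, $i\in I_0$. By Hoeffding's inequality, for all pairs of rows,
\begin{equation}\label{eq:profile}
|\mathbf w_i-\mathbf w_{i'}|^2/m=\beta_0^2\rho(x_i,x_{i'})^2+O(\sqrt{\lambda/m}).
\end{equation}
The matrix Bernstein inequality \citep{tropp} shows that an $m\times m$ matrix of independent centered entries, bounded by $1$ and of variance at most $\pi$, has norm $O(\sqrt{m\pi\lambda}+\lambda)$ with high probability. Since $\mathbf W$ is feasible in the definition of $X'$, we get $\|X'-\mathbf W\|_\opn\le Cm\sqrt{\lambda/D}\le\tau_1m$. With $\Pi=I-V'V'^\top$, it follows that $\|\mathbf W\Pi\|_\opn\le2\tau_1m$.

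Fix a row $i\notin I_0$ and a small $\zeta'>0$. At least $c(\zeta')m$ rows of $I_0$ have types within $\zeta'$ of $x_i$. By \eqref{eq:profile}, the average $\bar{\mathbf w}$ of their vectors is within $C\sqrt{\zeta'm}$ of $\mathbf w_i$. Also $|\bar{\mathbf w}\Pi|\le2\tau_1m/\sqrt{c(\zeta')m}$. Choosing $\zeta'$ and then $\tau_1$ small gives $|\mathbf w_i\Pi|\le\zeta\sqrt m/10$.

The matrix $V'$ has at most $C/\tau_1^2$ columns. Its entries are at most $C/(\tau_1\sqrt m)$, because $X'$ has bounded entries. Bernstein's inequality gives $|\varphi_i-\mathbf w_iV'/\sqrt m|\le C(\tau_1)\sqrt{\lambda/D}\le\zeta/10$. Together with \eqref{eq:profile},
\[
\big|\,|\varphi_i-\varphi_{i'}|-\beta_0\rho(x_i,x_{i'})\big|\le\zeta/2 .
\]
By \eqref{eq:private}, the rows in a window of $i$ have types within $C\zeta$ of $x_i$. Conversely, every row of the block with type within $c\zeta^2$ of $x_i$ qualifies. The same holds for columns. These are the two properties of windows used in Lemma~\ref{lem:values}, so that lemma holds. The argument of Appendix~\ref{app:main}, with $\omega(\delta)=\delta$ and $\delta_*=\lambda/D$, completes the proof.\qed

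\section{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:lower}
In the setting of Proposition~\ref{prop:nogain}, with any such $W$, let $(x,x')$ be a random pair of row types. Suppose that both of its marginal laws are at most $CP_1$, and that $c\delta\le|g-g'|\le C\delta$. There is a constant $c'>0$ such that, if
\[
D\big\{\delta^2+\E\,(W(x,y)-W(x',y))^2\big\}\le c'\lambda,
\]
then every estimator has $\|\hat\Theta-\Theta\|_\infty\ge c'\delta$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Generate each row type as follows. With probability $1/C$, draw a pair $(x,x')$ and let a fair bit select one of its members. Otherwise draw from the remaining part of $P_1$. Reveal the column types and everything about the rows except the bits.

With probability at least $0.95$, $\sum_jh_jh_j^\top\succeq cpI$. The two candidates for a row of $\Theta$ then differ by at least $2c'\delta$ in some entry. An estimator with error below $c'\delta$ therefore determines all the bits.

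Given what is revealed, the testing problems for different rows are independent. Each has Bayes error at least $\frac14e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the row's data \citep[Lemma 2.6]{tsybakov}. The Bernoulli and Gaussian formulas give
\[
\mathrm{KL}\le C\pi\sum_j\big\{\delta^2+(W(x,y_j)-W(x',y_j))^2\big\}.
\]
Let $\overline{\mathrm{KL}}$ be its mean over the pair, given the columns. Since $D=\pi p$, Markov's inequality gives $\overline{\mathrm{KL}}\le\lambda/4\le\frac12\log n$ with probability at least $0.9$, if $c'$ is small. In that case, by Jensen's inequality, the conditional probability of finding all the bits is at most
\[
\Big(1-\frac{e^{-\overline{\mathrm{KL}}}}{4C}\Big)^n\le e^{-\sqrt n/(4C)}\le0.05 .
\]
The estimator thus has error below $c'\delta$ with probability at most $0.2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
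By symmetry we may assume $n\ge p$. The density of $P_1$ is at least $c$ on some ball of radius $c$. Let $x$ be uniform on the concentric ball of half the radius, and obtain $x'$ by adding $\delta$ to the first coordinate of $g$. This changes each score by at most $C\delta$. In model \eqref{eq:model}, since the score has a bounded density,
\[
\E\,(W(x,y)-W(x',y))^2\le C\omega(2C\delta)\le C\omega(\delta).
\]
Also $\delta^2\le C\omega(\delta)$. Take $\delta=\delta_*/k$ for a large constant integer $k$. Then $D\omega(\delta)\le\lambda/k$ by superadditivity, and Lemma~\ref{lem:lower} applies. In model \eqref{eq:cutoff} the expectation is at most $C\delta$, and we take $\delta=c\lambda/D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogain}]
Apply Lemma~\ref{lem:lower} with $\delta=c\sqrt{\lambda/D}$. In case (i), use the pair from the previous proof, translated in the given direction. In case (ii), use the same construction within the given ball. In case (iii), let $x$ be uniform on a ball of radius $c$ on whose double both the density and $|g|$ are at least $c$, and put $x'=(1+\delta)x$. The expectation in the lemma is $0$ in cases (i) and (iii), and at most $M^2\delta^2$ in case (ii).
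\end{proof}

\end{document}
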